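# FORGETTING BEFORE LEARNING: A CAPACITY THEOREM FOR LINEAR TRAINABLE TARGETS IN JEPA WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With an optimal predictor, a deterministic variable is the cheapest one for a joint-embedding predictive architecture (JEPA) to retain. We show that training can still lose it: a trainable target shrinks while the predictor is learning, and a smaller target slows that learning. We study population gradient flow for a linear encoder under a quadratic covariance penalty. One state variable has nonlinear dynamics, and the predictor is nonlinear with a least-squares output layer. An exact formula shows that the variable is lost permanently when a weighted area under the predictor's supervised learning curve exceeds one. Our main theorem covers every algorithm that learns the predictor's features from a noisy signal no stronger than the embedded variable. For penalty weights below $1/2$, there is an explicit capacity $C$. A Bayesian learner retains, with high probability, any deterministic dynamics in a finite class whose description length is below $C-O(\sqrt C)$ nats. For $N$ orthonormal candidates with $\log N$ sufficiently above $C$, the best single-feature learner needs time $\exp\exp(\log N-C\pm O(\sqrt C))$. With a stop-gradient target, cumulative error grows only linearly in $\log N$. We also prove permanent loss under arbitrary smooth covariance regularisers when easier variables can fill the latent, and under ordinary gradient flow on all layers in a one-variable world.

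## 1 INTRODUCTION

A world model can discard a variable that it would have learned to predict perfectly. A JEPA trains an encoder together with a predictor of the encoder's future outputs (LeCun, 2022). LeWorldModel lets the prediction gradient pass through those future outputs and prevents collapse with the regulariser SIGReg (Maes et al., 2026; Balestriero & LeCun, 2025). Planning then relies on whatever state the encoder has kept.

Anonymous (2027) identified the target gradient as a cause of forgetting. In their linear model, a factor with innovation fraction $q$ keeps latent variance $(1-q/(2\lambda))_+$, where $\lambda$ is the regularisation weight. This law assumes an optimal predictor, and several of their observations fall outside it. One weakly regularised head lost a signal with $q=0$. On the Cube task, contact variables declined and later recovered, and estimated innovation did not predict which variables were lost.

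We analyse the period before the predictor is optimal. During that period, the encoder treats unlearned dynamics as noise and attenuates the variable. The predictor's learning signal scales with the variance that remains. Consequently, an infinitely long run may give the predictor only a finite amount of training on that variable. We compute this amount and determine what can be learned with it.

Our contributions, all for linear encoders trained on population gradients, are:

- **An exact retention law for a learning predictor** (§2). For a nonlinear feature network with a least-squares output layer, the supervised learning curve determines the whole trajectory of the latent variance. A constant curve recovers the innovation threshold.
- **A capacity theorem** (§3). When features are learned through noise and $\lambda<1/2$, there is a sharp description length up to which retention can be guaranteed. Beyond it, the optimal training time for orthonormal classes is doubly exponential in the excess. The lower bound allows unlimited computation. Stop-gradient targets have no such limit.
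- **Permanent loss beyond that model** (§4). No smooth covariance regulariser prevents it when easier, action-driven variables can fill the latent. In a one-variable world, it also occurs without the least-squares assumption.

## 2 How a learning predictor changes retention

**Setting.** A training transition consists of a state $x=(s,u)\in\mathbb R^{n-1}\times\mathbb R$, an action $a$ and a next state $x'=(s',u')$, all square-integrable. The state is centred with identity covariance; it may be the whitened output of a frozen backbone. The variables $s$ follow

$$s'=Ax+Ba+\xi,$$

where $\xi$ is centred, has covariance $Q$ and is independent of $(x,a,u')$. The dynamics of $u$ are arbitrary, with $\mathbb E u'^2=1$. The encoder is $z=Wx$ with $W\in\mathbb R^{n\times n}$. Up to a constant factor, the objective is that of Anonymous (2027, Prop. 5):

$$\mathcal L=\mathbb E\|P(z,a)-Wx'\|^2+\lambda\|\operatorname{Cov}z-I\|_F^2,\qquad\lambda>0.\tag{1}$$

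The predictor applies an affine output layer to $z$, $a$ and $p$ learned features $f_\psi$. We treat two architectures together.

1. $W$ is a full matrix, initially orthogonal, and $f_\psi$ is any network of the action.
2. $W$ is diagonal, initially $I$, and $f_\psi$ is any network of the action and the coordinatewise standardised latent, as under batch normalisation.

The output layer is held at its least-squares value. The parameters $W$ and $\psi$ follow gradient flow in training time $t$, at rates $1$ and $\kappa>0$. We assume that $\psi$ lies in a Euclidean space or sphere, that $\psi\mapsto f_\psi$ is $C^2$ in $L^2$, and that the regressors are linearly independent.

Let $v$ be the squared norm of the last column of $W$, which is the latent variance carried by $u$. Let $r(\psi)\in[0,1]$ be the least-squares error in predicting $u'$ from $(1,x,a,f_\psi)$. We call $u$ *lost* if $v\to0$. Proofs are in Appendix A.

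**Proposition 1 (Coupled dynamics).** *In either architecture, the latent distance weights squared errors in $u$ by $v$, and*

$$\dot v=-4v\,\big(r-2\lambda(1-v)\big),\qquad \dot\psi=-\kappa\,v\,\nabla r(\psi),\qquad v(0)=1.\tag{2}$$

*The first equation holds however the features vary in time. With a stop-gradient target, $v\equiv1$.*

Both equations run on the clock $\tau(t)=\int_0^t v$. Let $\bar\psi$ solve the supervised flow $d\bar\psi/d\tau=-\nabla r(\bar\psi)$ from the same initialisation. Its *learning curve* $\bar r(\tau)=r(\bar\psi(\tau))$ decreases to a limit $r_\infty$. Define the learning time $T_q=\inf\{\tau:\bar r(\tau)\le q\}$ and, for $q>2\lambda$, the *budget*

$$\tau_q=\frac1{8\lambda}\log\frac q{q-2\lambda}.\tag{3}$$

This is the total clock time available to a variable whose error stays at $q$.

**Theorem 1 (Retention law).** *Along (2), $\psi(t)=\bar\psi(\kappa\tau(t))$ and $v(t)=\bar v(\tau(t))$, where*

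$$\bar v(\tau)=1-4\int_0^\tau e^{-8\lambda(\tau-\nu)}\,\bar r(\kappa\nu)\,d\nu.\tag{4}$$

*Define the weighted area*

$$\mathcal A(\kappa)=4\int_0^\infty e^{8\lambda\nu}\big(\bar r(\kappa\nu)-2\lambda\big)_+\,d\nu .$$

*(a) If $\mathcal A(\kappa)<1$, then $r\to r_\infty$ and $v\to1-r_\infty/(2\lambda)$.*

*(b) If $\mathcal A(\kappa)>1$, then $\bar v$ has a first zero $\tau^\circ<\infty$. The variance $v$ decays exponentially, and $\psi$ converges to $\bar\psi(\kappa\tau^\circ)$, whose error exceeds $2\lambda$.*

*(c) For $2\lambda<q\le1$, the critical rate $\kappa_c=\inf\{\kappa:\mathcal A(\kappa)<1\}$ satisfies $T_q/\tau_q\le\kappa_c\le T_{2\lambda}/\tau_1$.*

Thus a zero-innovation variable can be lost even though the predictor can represent its dynamics and would learn them from fixed targets. The variable then contributes $\lambda$ to the limiting objective, compared with zero at the optimum. Reweighting the planning distance afterwards cannot repair the model, because the dynamics were never learned. In case (a) with $\bar r(0)>r_\infty=0$, the variance dips and then returns to one.

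**Corollary 1 (A deterministic, controlled variable).** *Fix $\lambda<1/2$ and $k\ge2$, and let $h_k$ be the normalised Hermite polynomial. Let $a\sim\mathcal N(0,I_d)$ be independent of $x$, and let $u'=h_k(\theta^\top a)$ with $|\theta|=1$. Take $f_\psi=h_k(\psi^\top a)$, with $\psi$ initialised uniformly on the unit sphere. As $d\to\infty$,*

$$\frac{\kappa_c}{d^{\,k-1}}\ \longrightarrow\ \frac1{4k(k-1)\,\tau_1\,Z^{2k-2}}\quad\text{in distribution},\qquad Z\sim\mathcal N(0,1).$$

*If $\kappa=o(d^{k-1})$, then $u$ is lost with probability tending to one, and $\inf_t r\to1$ in probability. With a stop-gradient target, $r\to0$ almost surely for every $\kappa>0$.*

## 3 The capacity of a trainable target

In Theorem 1, a sufficiently fast predictor rescues any variable with $r_\infty<2\lambda$. This relies on noiseless gradients. We now show that noise imposes a limit which no learning rate or algorithm removes.

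**Learning through noise.** Draw $\theta$ from a prior $\pi$ on a finite set, and let $u'=g_\theta(x,a)$ with $\|g_\theta\|_{L^2}=1$. Every candidate has zero innovation. The law of $(x,a)$ does not depend on $\theta$, and linear combinations of the $g_\theta$ are admissible features. A *learner* observes a finite-dimensional process

$$dY_t=S_t\,dt+\sigma\,d\mathsf B_t,\qquad |S_t|^2\le v_t,\tag{5}$$

where $\mathsf B$ is standard Brownian motion. At each time it selects at most $p$ features, by any progressively measurable rule based on $Y$ and a private random seed. Their error $r_t$ drives $v_t$ through (2). The signal $S_t$ may depend arbitrarily on $\theta$, the seed and the past of $Y$.

The *direct signal* is the embedded variable $S_t=\sqrt{v_t}\,g_\theta$, written in orthonormal coordinates. This is the white-noise model for regression on noisy embedded targets, and $\sigma^{-2}$ measures the data received per unit of encoder time. Noisy gradient flow on $\psi$ also has the form (5) when $\nabla r$ is bounded, since its drift is proportional to $v\nabla r$.

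Assume $0<\lambda<1/2$ and $0<\sigma\le1$. Put $C_q=\tau_q/(2\sigma^2)$, and define the *capacity*

$$C=C_1=\frac1{16\lambda\sigma^2}\log\frac1{1-2\lambda}.\tag{6}$$

Let $\beta_q$ be the supremum, over fixed choices of $p$ features, of the prior probability that their error is below $q$.

**Theorem 2 (Capacity).**

*(a) Below capacity. With the direct signal, there is a learner with $p=1$ that has the following property. For every $\eta>0$ and every $\theta$, writing $\ell=\log(1/\pi(\theta))$,*

$$\int_0^\infty v_tr_t\,dt\le2\sigma^2\big(\sqrt\ell+2\sqrt\eta+1\big)^2\tag{7}$$

*with probability at least $1-e^{-\eta}$ given $\theta$. If $\sqrt\ell+2\sqrt\eta+1<\sqrt C$, then on this event $v_t\to1$ and $\int_0^\infty r_t\,dt<\infty$. With a stop-gradient target, the corresponding learner satisfies (7) with $v\equiv1$, for every $\ell$.*

*(b) Above capacity. Fix $q\in(2\lambda,1]$ and $\eta,T>0$, and put $\gamma=q-2\lambda$. Consider the event that, for all $t\le T$,*

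$$v_t\le3e^{-\gamma t}\qquad\text{and}\qquad\int_0^t\mathbf 1\{r_\nu<q\}\,d\nu\le\frac{\sigma^2}4(1+t).$$

*For every learner and every signal satisfying (5), this event fails with probability at most*

$$e^{-\eta}+\frac{8\beta_q}{\gamma^2\sigma^2}\,\big\lceil\log_2(1+T)\big\rceil\,\exp\!\Big(C_q+1+2\sqrt{\eta(C_q+1)}\Big).\tag{8}$$

*(c) Optimal training time. Let $\pi$ be uniform on $N$ orthonormal functions orthogonal to the affine functions of $(x,a)$, and use the direct signal. Let $T^\star$ be the infimum of times $T$ for which some learner with $p=1$ has $\Pr(v_t\ge\frac12\text{ for all }t\ge T)\ge\frac12$. There is $K=K(\lambda)$ such that, if $C\ge K$ and $\log N\ge C+K\sqrt C$, then*

$$\big|\log\log T^\star-(\log N-C)\big|\le K\sqrt C.\tag{9}$$

Part (a) holds for every finite class, and part (c) shows that its threshold is sharp. A trainable target therefore guarantees the predictor about $C$ nats of information on a variable's dynamics, and no more in the worst case. Longer training helps very little: each further nat multiplies the logarithm of the required time by about $e$.

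**Detaching the target removes the limit.** Take $N$ parities of degree at least two in a uniform binary action vector, with $\log N=2C+O(1)$ and $\sigma\to0$. With a stop-gradient target, (7) bounds the cumulative error over the entire run by a constant. With a trainable target, every single-feature learner needs time $\exp(N^{1/2+o(1)})$ to retain the variable. The two runs share the same objective value at every parameter setting and differ only in one gradient path.

## 4 Other regularisers and ordinary gradient flow

**Stronger regularisation fails when variables compete.** In §2, each variable has its own latent coordinate, so $\lambda\ge1/2$ gives $\mathcal A=0$. Suppose now that the easier variables can fill the latent.

**Theorem 3 (Arbitrary covariance regularisers).** *Use architecture 1 with $W\in\mathbb R^{D\times n}$ and $D=n-1$. Assume that $A=0$, that $x$ is independent of $(a,x')$, and that the eigenvalues of $Q$ lie in $[q_-,q_+]\subset(0,1)$. Replace the penalty in (1) by $R(\operatorname{Cov}z)$, where $R\ge0$ is $C^2$ on positive-definite matrices and $R(I)=0$. Let $W(0)$ have orthonormal rows and $v(0)=v_0<1$. Put $M=Dv_0/(q_-(1-v_0))$. If*

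$$\kappa M<4(q-q_+)\,T_q\quad\text{for some }q\in(q_+,1),$$

*then $r>q$ and $v(t)\le Me^{-4(q-q_+)t}$ throughout training.*

The bounds do not involve $R$ or its weight. They cover log-determinant barriers. They also cover population SIGReg when $x$ is Gaussian, since the covariance then determines the latent distribution. With the predictor of Corollary 1, fixed $\kappa$ and $M$, and large $d$, the encoder drops the deterministic variable with high probability, although all its competitors are noisy.

**The least-squares layer is not the cause.** Consider a one-variable world with $z=wu$ and $u'=g_\theta(a)$, where $\|g_\theta\|=1$ and the law of $(u,a)$ does not depend on $\theta$. Suppose that

$$\mathbb E_\theta\langle h,g_\theta\rangle^2\le b\|h\|^2\quad\text{for all }h\in L^2.$$

For a uniform choice among $N$ orthonormal functions, $b=1/N$. The predictor $P=V^\top f_\psi(z,a)$ now reads the unnormalised latent. All of $(w,V,\psi)$ follow gradient flow on (1), at rates $(1,\kappa,\kappa)$, from $(1,0,\psi_0)$ with $\psi_0$ fixed.

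**Theorem 4 (Ordinary gradient flow).** *Let $\lambda<1/2$ and $J\ge1$, and write $F(\psi,w)=f_\psi(wu,a)$. On $\{|\psi-\psi_0|\le1,\ |w|\le2\}$, assume that $F$ is $C^2$ in $L^2$ and that $\mathbb EFF^\top\succeq I/J$. Assume also that $F$, $\nabla F$ and $\nabla^2F$ have root-mean-square Frobenius norm at most $J$ there. With probability at least*

$$1-12800\,b\,(1+\kappa)^2J^{12}/(1-2\lambda)^2$$

*over $\theta$, we have $w\to0$ and $V\to0$, and the features never explain more than $1/64$ of $\mathbb Eu'^2$.*

For a network with polynomial $J$ and $\kappa$, a sufficiently large polynomial number of orthonormal candidates therefore forces permanent loss. Appendix A gives a network covered by this theorem that learns in polynomial time once its target is detached.

## 5 Related work

Much of JEPA theory describes optima. It includes the preference for slow features (Sobal et al., 2022), identifiability in Gaussian worlds (Klindt et al., 2026; Zhang et al., 2026), and the induced planning metric (Kang et al., 2026). Pendharkar (2026) documents the omission of unpredictable but relevant features. Our starting point is the gradient decomposition and threshold of Anonymous (2027), whose attenuation rate gives the first equation of (2) when the predictor is optimal. The failures in §§2–3 concern variables that the global optimum retains, so analyses of optima cannot detect them.

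Studies of training dynamics have examined predictor learning rates, collapse and feature ordering in linear models (Tian et al., 2021; Tang et al., 2023; Littwin et al., 2024). Costa et al. (2026) bound the predictor's speed near collapse by the squared encoder norm, a local counterpart of our clock. Ren et al. (2026) show that an incumbent linear mode can keep a contested coordinate. They also find experimentally that content is decided early and that a stop-gradient warm-up preserves it. We add an exact law for nonlinear feature learning and matching bounds over all learners.

Related feedback loops appear in bandit learning (Rothschild, 1974), posterior collapse (He et al., 2019) and heteroscedastic regression (Seitzer et al., 2022). Finzi et al. (2026) use the area under a learning curve to estimate learnable structure. The supervised time scale in Corollary 1 is familiar from single-index learning (Ben Arous et al., 2021; Bietti et al., 2023). Theorem 4 builds on the orthogonality argument of Shalev-Shwartz et al. (2017).

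The likelihood identities and orthogonal signalling behind Theorem 2 come from Gaussian channel theory (Duncan, 1970; Kadota et al., 1971; Polyanskiy et al., 2011). Comparison with signal-free training appears in Abbe & Sandon (2020). In our setting, the learner's own errors determine the channel's energy. This dependence produces both the capacity (6) and the recovery time (9).

## 6 Discussion and limitations

A trainable target selects variables by how quickly their dynamics can be learned, in addition to how noisy they are. The theory suggests two interventions. Detaching the target for time $T_{2\lambda}/\kappa$, when this is finite, makes the remaining area in Theorem 1 zero. Supplying more data per unit of encoder movement raises $C$ proportionally.

Theorem 1 permits both the lost constant signal and the dip followed by recovery reported by Anonymous (2027). We ran no experiments and have not shown that this mechanism caused those observations.

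Our encoders are linear and follow population gradient flow. Trainable nonlinear backbones and adaptive encoder optimisers are outside the analysis. So are several nonlinear variables sharing a predictor, where features learned for one could rescue another. Theorem 2 requires a noise floor and is informative only when $p$ fixed features cannot cover the class. Finally, loss means vanishing latent variance: at finite times, an infinitely precise probe can still invert a square encoder.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## A PROOFS

**Proposition 1.** While $W$ is invertible, the span of the regressors does not depend on $W$. In architecture 2, this holds because the standardised latent equals $x$ while the diagonal entries are positive. Let $\Pi$ be the $L^2$ projection onto this span. The prediction is $W\Pi x'$, and

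$$x'-\Pi x'=(\xi,\ u'-\Pi u')$$

has second-moment matrix $\Sigma=\operatorname{diag}(Q,r)$. The prediction loss is therefore $\operatorname{tr}(W\Sigma W^\top)$.

The target gradient is $2W\,\mathbb E[(x'-\Pi x')x'^\top]=2W\Sigma$. The context gradient vanishes, because the residual is orthogonal to $x$ and the learned features do not depend on $W$. Hence

$$\dot W=W\big(-2\Sigma-4\lambda(W^\top W-I)\big),$$

with the diagonal part taken in architecture 2. The cubic term keeps $W$ bounded, and Liouville's formula keeps it invertible at finite times.

By uniqueness, $W=W(0)\operatorname{diag}(U,w)$ for a matrix $U$ and a scalar $w>0$ satisfying $\dot w=-2rw+4\lambda w(1-w^2)$. With $v=w^2$, this gives the distance weight and the first equation of (2). The envelope theorem gives $\nabla_\psi\mathcal L=v\nabla r$. Detaching the target leaves only the regulariser's gradient on $W$, which vanishes at $W(0)$. □

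**Two consequences.** Since $0\le r\le1$, equation (2) gives $e^{-4t}\le v_t\le1$. Next, write $\varrho(v)=2\lambda(1-v)$ and, for $q>2\lambda$, define

$$H_q(v)=\int_0^v\frac{dy}{4(q-\varrho(y))}.$$

Then

$$H_q(1)=\tau_q,\qquad \frac d{dt}H_q(v_t)=-v_t\,\frac{r_t-\varrho(v_t)}{q-\varrho(v_t)}.\tag{10}$$

**Theorem 1.** The supervised flow exists for all time, because $\int|d\bar\psi/d\tau|^2\,d\tau\le1$. Since $v>0$, we may use $\tau$ as the time variable in (2). This gives $\psi=\bar\psi(\kappa\tau)$ and the linear equation

$$dv/d\tau=-4\bar r(\kappa\tau)+8\lambda(1-v),$$

whose solution is (4). Equivalently,

$$e^{8\lambda\tau}\bar v(\tau)=1-4\int_0^\tau e^{8\lambda\nu}\big(\bar r(\kappa\nu)-2\lambda\big)\,d\nu .$$

Because $\bar r$ is non-increasing, the supremum over $\tau$ of the subtracted term is $\mathcal A(\kappa)$.

(a) Here $\bar v>0$ everywhere, so $\dot\tau=\bar v(\tau)$ forces $\tau\to\infty$. Dominated convergence in (4) gives the limit of $v$.

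(b) The subtracted term first reaches one at a finite $\tau^\circ$. It later exceeds one, so monotonicity of $\bar r$ gives $r^\circ:=\bar r(\kappa\tau^\circ)>2\lambda$. Since $\bar v$ is $C^1$, the solution of $\dot\tau=\bar v(\tau)$ increases to $\tau^\circ$ without reaching it. Thus $r\ge r^\circ$ at all times, and (2) gives $v\le e^{-4(r^\circ-2\lambda)t}$.

(c) The function $\mathcal A$ is non-increasing, and (3) is equivalent to $4(q-2\lambda)\int_0^{\tau_q}e^{8\lambda\nu}d\nu=1$. If $\kappa\tau_q<T_q$, then $\bar r(\kappa\nu)>q$ on $[0,\tau_q]$. Hence $\mathcal A>1$ and $\tau^\circ\le\tau_q$. If $\kappa\tau_1>T_{2\lambda}$, then $(\bar r(\kappa\nu)-2\lambda)_+$ is at most $1-2\lambda$ and vanishes beyond $T_{2\lambda}/\kappa<\tau_1$. Hence $\mathcal A<1$. □

**Corollary 1.** Put $y=(\theta^\top\psi)^2$. Hermite orthogonality gives $r=1-y^k$, and the spherical supervised flow is $dy/d\tau=4ky^k(1-y)$. For fixed $q\in(0,1)$, as the initial value $y_0$ tends to zero,

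$$T_q=\int_{y_0}^{(1-q)^{1/k}}\frac{dy}{4ky^k(1-y)}=\frac{(1+o(1))\,y_0^{1-k}}{4k(k-1)}.$$

Apply Theorem 1(c), letting first $y_0\to0$ and then $q\to1$. This gives $\kappa_cy_0^{k-1}\to1/(4k(k-1)\tau_1)$. The limit law follows because $d\,y_0$ converges in distribution to $Z^2$.

Suppose $\kappa=o(d^{k-1})$ and fix $q\in(2\lambda,1)$. With probability tending to one, $\kappa\tau_q<T_q$. The proof of Theorem 1(c) then shows that $u$ is lost and $r>q$ forever. With a detached target, $\tau=t$, and $y\to1$ whenever $y_0>0$. □

**Theorem 2.** Let $\mathbb P_0$ be the law under which $\theta$, the seed and $Y$ are independent and $Y/\sigma$ is Brownian motion. The processes $r$, $v$ and $S$ are adapted functionals of these variables, and $|S|\le1$. By Girsanov's theorem, the law $\mathbb P$ of (5) has, up to any bounded stopping time, density

$$\Lambda_t=\exp\Big(\frac1{\sigma^2}\int_0^tS\cdot dY-\frac1{2\sigma^2}\int_0^t|S|^2\Big)$$

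with respect to $\mathbb P_0$. We also use the exponential martingale inequality. For a continuous local martingale $X$ starting at zero, and $\delta,\eta>0$,

$$\Pr\big(\exists t:\ X_t>\eta/\delta+\delta\langle X\rangle_t/2\big)\le e^{-\eta}.\tag{11}$$

*Part (a): the learner.* The learner knows its own past features. For each candidate $j$, it can therefore compute the variance $v^j$, the signal $S^j=\sqrt{v^j}g_j$ and the likelihood $\Lambda^j$ that would apply if $\theta=j$. Put

$$\bar\Lambda=\sum_j\pi(j)\Lambda^j,\qquad \hat S=\sum_j\pi(j)\Lambda^jS^j/\bar\Lambda .$$

Its single feature $f$ is a stored copy of $\hat S$, refreshed whenever $|\hat S_t-f|$ reaches $2\sigma e^{-t}$.

This defines the learner between successive refreshes. The refresh times cannot accumulate at a finite time. Indeed, the $v^j$ are Lipschitz and the stochastic integrands are bounded, so $\hat S$ would have a left limit there, contradicting the displacement required by each refresh.

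*Part (a): the error bound.* Condition on $\theta$. We have $d\bar\Lambda=\sigma^{-2}\bar\Lambda\,\hat S\cdot dY$. Setting $X=\sigma^{-1}\int(S-\hat S)\cdot d\mathsf B$, Itô's formula gives

$$X_t+\tfrac12\langle X\rangle_t=\log(\Lambda_t^\theta/\bar\Lambda_t)\le\ell .$$

Apply (11) to $-X$ with $\delta=\sqrt\eta/(\sqrt\eta+\sqrt{\ell+\eta})$. With probability at least $1-e^{-\eta}$,

$$\frac1{2\sigma^2}\int_0^\infty|S-\hat S|^2=\tfrac12\langle X\rangle_\infty\le\frac{\ell+\eta/\delta}{1-\delta}=\big(\sqrt\eta+\sqrt{\ell+\eta}\big)^2\le\big(\sqrt\ell+2\sqrt\eta\big)^2 .$$

The least-squares layer does at least as well as the coefficient $1/\sqrt v$ on $f$. Hence

$$\sqrt{v_tr_t}\le|S_t-f_t|\le|S_t-\hat S_t|+2\sigma e^{-t}.$$

Minkowski's inequality proves (7). The same argument with every $v^j\equiv1$ covers a detached target.

*Part (a): retention.* Since $r\le1$ and $0\le\varrho<1$, we have $(r-\varrho)/(1-\varrho)\le r$. Equation (10) therefore gives

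$$H_1(v_t)\ge\tau_1-\int_0^\infty v_\nu r_\nu\,d\nu .$$

Because $\tau_1=2\sigma^2C$, the right side is positive under the stated condition. Thus $v_t\ge v_{\min}>0$ and $\int_0^\infty r<\infty$. Finally,

$$\frac d{dt}(1-v)\le4r-8\lambda v_{\min}(1-v),$$

so $v\to1$.

*Part (b): the energy bound.* Define

$$\chi_t=\mathbf 1\{r_t<q\},\qquad O_t=\int_0^t\chi,\qquad \epsilon=\frac{\gamma^2\sigma^2}4,\qquad \rho=\inf\{t:O_t\ge\epsilon(1+t)\}.$$

We have $r_t\ge q-\chi_t$ and $\epsilon\le\gamma/4\le1/4$. For $t\le\rho$, equation (2) gives

$$v_t\le\exp(-4\gamma t+4O_t)\le3e^{-\gamma t}.$$

The event in (b) therefore holds on $\{\rho>T\}$, and it suffices to bound $\mathbb P(\rho\le T)$.

By (10), $\frac d{dt}H_q(v)\le-v+v\chi/\gamma$. For $t\le\rho$, integration by parts gives

$$\int_0^te^{-\gamma\nu}\,dO_\nu\le\epsilon\Big(e^{-\gamma t}(1+t)+\gamma\int_0^te^{-\gamma\nu}(1+\nu)\,d\nu\Big)\le\epsilon\Big(1+\frac1\gamma\Big)\le\frac{2\epsilon}\gamma .$$

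Since $H_q\ge0$, it follows that

$$\int_0^{\rho}|S|^2\le\int_0^\rho v\le\tau_q+\frac{6\epsilon}{\gamma^2}\le2\sigma^2(C_q+1).\tag{12}$$

*Part (b): guessing without a signal.* Under $\mathbb P_0$, the features are independent of $\theta$, so $\mathbb E_0O_t\le\beta_qt$. If $\rho\in[2^{j-1}-1,\,2^j-1]$, then $O_{2^j}\ge\epsilon2^{j-1}$. By Markov's inequality, this has probability at most $2\beta_q/\epsilon$. Summing over $j\ge1$ up to the horizon,

$$\mathbb P_0(\rho\le T)\le\frac{2\beta_q}\epsilon\big\lceil\log_2(1+T)\big\rceil.\tag{13}$$

*Part (b): change of measure.* Under $\mathbb P$, we have $\log\Lambda=X+\frac12\langle X\rangle$, where now $X=\sigma^{-1}\int S\cdot d\mathsf B$. By (12), $\frac12\langle X\rangle_{\rho\wedge T}\le C_q+1$. Apply (11) with $\delta=\sqrt{\eta/(C_q+1)}$. Outside an event of probability $e^{-\eta}$,

$$\log\Lambda_{\rho\wedge T}\le L:=C_q+1+2\sqrt{\eta(C_q+1)} .$$

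The event $\{\rho\le T\}$ is determined at time $\rho\wedge T$. Hence $\mathbb P(\rho\le T)\le e^{-\eta}+e^L\,\mathbb P_0(\rho\le T)$, and (13) gives (8).

*Part (c): lower bound.* Constants below depend only on $\lambda$, and $1/\sigma$ is a constant multiple of $\sqrt C$. Take $K$ large, so that $\sigma$ is small.

For any single feature, Bessel's inequality shows that the explained fractions $1-r$ sum to at most one over the $N$ candidates. Thus $\beta_q\le1/((1-q)N)$. Choose $q=1-\sigma$ and $\eta=2$. Then $\gamma$ is bounded below and $C_q=C+O(\sqrt C)$. For a suitable constant $K'$, the bound (8) is below $1/2$ when

$$\log_2(1+T)=\big\lfloor\exp(\log N-C-K'\sqrt C)\big\rfloor .$$

For large $K$, this $T$ also satisfies $3e^{-\gamma T}<1/2$. Every learner then has $v_T<1/2$ with probability above $1/2$. Hence $T^\star\ge T$, which is the lower bound in (9).

*Part (c): upper bound.* The learner first builds a list of candidates and then tests them in turn.

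It begins with no feature, so $r=1$ and $v_t$ is deterministic. This phase ends at the time $t_1=O(\log(1/\sigma))$ at which $v=\sigma$. By (10), its energy is

$$\mathcal E=\int_0^{t_1}v=\tau_1-H_1(\sigma)=\tau_1-O(\sigma).$$

Let $Y^j$ be the coordinate of $Y$ along $g_j$, and put

$$Z_j=\frac1{\sigma\sqrt{\mathcal E}}\int_0^{t_1}\sqrt v\,dY^j,\qquad \mu=\frac{\sqrt{\mathcal E}}\sigma .$$

Given $\theta$, we have $Z_j\sim\mathcal N(\mu\mathbf 1\{j=\theta\},1)$. The list $\{j:Z_j\ge\mu-2\}$ contains $\theta$ with probability at least $0.97$. By the Gaussian tail bound and Markov's inequality, with probability at least $0.9$ its size is at most

$$m=\big\lceil1+10Ne^{-(\mu-2)^2/2}\big\rceil\le\exp\big(\log N-C+O(\sqrt C)\big).$$

From time $t_i$ to $t_{i+1}=t_i+t_i/(2\lambda)+i$, the learner uses the $i$th listed function $g_j$ as its feature. It keeps this feature forever if $Y^j$ increases by at least $i/3$ during the last $i$ time units.

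If $j\ne\theta$, that increment is $\mathcal N(0,\sigma^2i)$. If $j=\theta$, then $r=0$, so $\log(v/(1-v))$ grows at rate $8\lambda$ from a value at least $-4t_i$. Thus $v\ge1/2$ throughout the test, and the drift contributes at least $i/\sqrt2$. In either case, the test errs with probability at most $\exp(-i/(18\sigma^2))$. These probabilities sum to less than $0.1$ for small $\sigma$.

With probability above $1/2$, the correct feature is therefore kept, and $v_t\ge1/2$ for all $t\ge t_{m+1}$. The recursion gives

$$t_{i+1}+i+1\le\big(3+\tfrac1{2\lambda}\big)(t_i+i).$$

Hence $T^\star\le(3+\frac1{2\lambda})^m(t_1+1)$, which is the upper bound in (9). □

**Scope.** Recovery in part (c) uses exhaustive search with geometrically growing trials. Gradient flow performs no such search, and its failure in Theorem 1(b) is permanent.

**Theorem 3.** Since $x$ is independent of $(a,x')$, the least-squares coefficient on $z$ is zero. The objective is $\operatorname{tr}(W\Sigma W^\top)+R(WW^\top)$ with $\Sigma=\operatorname{diag}(Q,r)$, and again $\psi(t)=\bar\psi(\kappa\tau(t))$.

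Write $W=[W_s\ \ w]$ and $G=\nabla R(WW^\top)$. Then

$$\dot W_s=-2W_sQ-2GW_s,\qquad \dot w=-2rw-2Gw .$$

Initially $W_sW_s^\top=I-ww^\top\succ0$, and Liouville's formula keeps $W_s$ invertible. In the equation for $y=W_s^{-1}w$, the regulariser cancels:

$$\dot y=2(Q-rI)y,\qquad |y(0)|^2=\frac{v_0}{1-v_0}.$$

The objective is non-increasing and starts at a value at most $D$. Hence $q_-\|W_s\|_F^2\le D$, and $v=|W_sy|^2\le(D/q_-)|y|^2$.

While $\kappa\tau<T_q$, we have $r>q$, and therefore $v\le Me^{-4(q-q_+)t}$. Integrating gives $\kappa\tau\le\kappa M/(4(q-q_+))<T_q$. By continuity, $\kappa\tau$ never reaches $T_q$. □

**Theorem 4.** Put

$$\gamma=1-2\lambda,\qquad \epsilon=\frac\gamma{16(1+\kappa)J^5},\qquad c=\mathbb E[Fg_\theta],\qquad \Gamma=\mathbb EFF^\top .$$

The objective is

$$\mathcal L=w^2-2wV^\top c+V^\top\Gamma V+\lambda(w^2-1)^2.$$

*Small initial correlations.* Let $\zeta(w)=(c,\nabla_\psi c)(\psi_0,w)$. Applying the definition of $b$ to each component bounds both $\mathbb E_\theta|\zeta(w)|^2$ and $\mathbb E_\theta|\partial_w\zeta(w)|^2$ by $2bJ^2$. Also,

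$$\sup_{|w|\le2}|\zeta|\le|\zeta(0)|+\int_{-2}^2|\partial_w\zeta|\,dw .$$

Minkowski's and Markov's inequalities show that this supremum exceeds $\epsilon$ with probability at most $50bJ^2/\epsilon^2$. This is the stated failure probability. Work on the complementary event.

Consider the flow until it first leaves $\{|\psi-\psi_0|<\epsilon/J,\ |w|<2\}$. In this region, the derivative bounds give $|c|\le2\epsilon$ and $\|\nabla_\psi c\|_F\le2\epsilon$.

*The output layer stays small.* From $\dot V=2\kappa(wc-\Gamma V)$ and Young's inequality,

$$\frac d{dt}|V|^2\le8\kappa\epsilon^2Jw^2-\frac{2\kappa}J|V|^2 .$$

Since $V(0)=0$, this yields

$$|V|\le4\epsilon J,\qquad \int_0^t|V|^2\le4\epsilon^2J^2\int_0^tw^2.\tag{14}$$

*The encoder has finite energy.* Differentiating through both the target and the context gives

$$\frac d{dt}w^2\le-4\gamma w^2+8\epsilon|w||V|+4J|V|w^2+4J^2|w||V|^2 .$$

We have $8\epsilon|w||V|\le\gamma w^2+16\epsilon^2|V|^2/\gamma$ and $4J|V|\le\gamma$. The right side is therefore at most $-2\gamma w^2+9J^2|V|^2$. Integrate, and use (14) with $36\epsilon^2J^4\le\gamma$. This gives

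$$w(t)^2+\gamma\int_0^tw^2\le1 .$$

*The features barely move.* We have $|\dot\psi|\le\kappa(4\epsilon|w||V|+2J^2|V|^2)$. By (14) and Cauchy–Schwarz,

$$\int_0^t|\dot\psi|\le\frac{16\kappa\epsilon^2J^4}\gamma=\frac\kappa{1+\kappa}\cdot\frac\epsilon J<\frac\epsilon J .$$

The flow thus never leaves the region. Both $w^2$ and $|V|^2$ are integrable with bounded derivatives, so they tend to zero. The fraction explained by the features is $c^\top\Gamma^{-1}c\le4\epsilon^2J\le1/64$. □

**A detached comparison for Theorem 4.** Let $a\sim\mathcal N(0,I_d)$ and $g_\theta=h_k(\theta^\top a)$, with $\theta$ uniform on the unit sphere. Take $f_\psi=h_k(\psi^\top a/|\psi|)$ and $|\psi_0|=2$. Then $\Gamma=1$. Directional derivatives of order at most two are $O_k(1)$ in $L^2$, so $J=O_k(d)$.

The operator $\mathbb E\,g_\theta\otimes g_\theta$ has Hilbert–Schmidt norm $(\mathbb E(\theta^\top\tilde\theta)^{2k})^{1/2}$, where $\tilde\theta$ is an independent copy. We may therefore take $b=O_k(d^{-k/2})$. For fixed $k\ge25$ and $\kappa$, Theorem 4 gives permanent loss with probability tending to one. We have not optimised this exponent.

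With a detached target, $w\equiv1$ and $|\psi|\equiv2$. The overlap $\alpha=\theta^\top\psi/2$ obeys

$$\dot V=2\kappa(\alpha^k-V),\qquad \dot\alpha=\tfrac12\kappa kV\alpha^{k-1}(1-\alpha^2).$$

By sign symmetry, take $\alpha_0>0$. Then $V\ge0$, $\alpha$ is non-decreasing, and $V\ge\alpha_0^k/2$ after time $1/\kappa$. The overlap reaches any fixed level below one in time $O(\alpha_0^{2-2k}/\kappa)$, which is $O(d^{k-1}/\kappa)$ in probability. After a further time $O(1/\kappa)$, $V$ is correspondingly close to one. The same network therefore reaches any fixed positive prediction error in polynomial time. □
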